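\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ineg}{{\smallsmile}}
\newcommand{\uneg}{{\smallfrown}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\CL}{\mathit{CL}}
\newcommand{\half}{\tfrac12}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\aV}{\mathbf{V}_2}
\newcommand{\aF}{\mathbf{F}_2}
\newcommand{\aG}{\mathbf{G}_3}
\newcommand{\aD}{\mathbf{D}_3}
\newcommand{\aK}{\mathbf{K}_3}
\newcommand{\aN}{\mathbf{N}_3}
\newcommand{\aC}{\mathbf{C}}
\newcommand{\Exp}{[\mathrm{Exp}]}
\newcommand{\Imp}{[\mathrm{Imp}]}
\newcommand{\nt}{[{\neg}{\top}]}
\newcommand{\nb}{[{\neg}{\bot}]}
\newcommand{\nand}{[{\neg}{\land}]}
\newcommand{\nor}{[{\neg}{\lor}]}
\newcommand{\para}[1]{\medskip\paragraph{\textbf{#1}}}

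\begin{document}

\title[How classical can a negative modality be?]
{How classical can a negative modality be?\\
Maximal logics of one negation over distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Negative modalities, contraposition, replacement property, maximal paraconsistency, decidability.}

\begin{abstract}
A congruential negation that obeys too many classical laws becomes classical. We determine exactly when this happens for logics closed under global contraposition, in the language of bounded distributive lattices with a single negation (without implication or adjustment connectives). The maximal such logics that do not collapse are those of five algebras with at most three elements and those of the directed cycles of odd prime length. No further De Morgan law, Kripke completeness or finite model property is assumed. Deciding whether finitely many laws force the collapse is NP-complete. For negation as unnecessity (full type diamond-minus) we also list the logics that are maximal among the congruential paraconsistent ones: three three-valued logics and the logics of the same cycles. Here paraconsistency of a finite axiomatization is coNP-complete. For negation as impossibility (full type box-minus) there are continuum many such maximal logics, and paraconsistency is undecidable. If contraposition is weakened to replacement, collapse itself becomes undecidable.
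\end{abstract}

\maketitle

\section{Stopping just short of classical}
\label{sec:goals}

\para{Giving up as little as possible}
Da Costa asked that a paraconsistent logic retain as much of classical logic as it can~\cite{dacosta}. One classical feature worth retaining is congruentiality, or the replacement property: equivalent formulas should have equivalent negations. The two wishes pull against each other, since with replacement a few innocent-looking laws may bring back all the others.

Negative modalities offer a compromise. Reading negation as unnecessity~($\ineg$) or as impossibility~($\uneg$) secures global contraposition, and hence replacement. Conditions on frames then add classical laws one at a time. Lahav, Marcos and Zohar~\cite{lmz} carried this out for eight classes of frames, gave analytic sequent systems for them, tabulated the laws they validate, and proposed that further classes be examined from this viewpoint. We ask where the process ends. \emph{Which sets of laws can such a negation obey without becoming classical, or without becoming explosive?} We work with a single negation over the ${\land}{\lor}{\top}{\bot}$-fragment of classical logic, and allow arbitrary laws, whether or not they come from frames.

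\para{What was known}
Many particular combinations of laws are known to be incompatible with congruential paraconsistency (cf.~\cite{beziau,taxonomy,ccf}). Recently Coniglio and Mallea~\cite{cm} classified pairs of standard consistency axioms in this respect, in a language with implication and a consistency connective. Avron~\cite{avron} treated the three-valued case. The congruential extensions of Belnap--Dunn logic are known (cf.~\cite{prenosil}). More generally, once \emph{all} the De Morgan laws are assumed one is dealing with Ockham algebras, whose varieties were described by Urquhart~\cite{urquhart}. For Ockham algebras we claim no novelty for the lists below. Negative modalities, however, obey only some of the De Morgan laws (cf.~\cite{celani,dunnzhou}), and contraposition alone gives fewer still.

Two classical results show the kind of answer one may hope for. Makinson~\cite{makinson} showed that consistency of monotone or antitone modal logics can be tested on two-element algebras. Jankov~\cite{jankov} showed that a tautology turns intuitionistic logic into classical logic iff it fails in the three-element Heyting algebra. A third result is a warning: among normal modal logics, the logic of $p\leftrightarrow\Box p$ has an immediate predecessor that is not the logic of any finite algebra~\cite{blok}.

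\para{Collapse}
Our main result, Theorem~\ref{thm:main}, is a criterion in the style of Jankov for all logics of one contrapositive negation. Such a logic avoids collapse iff it is sound for one of the following: the two constant operations on two truth-values; the three-valued G\"odel, dual G\"odel and Kleene negations; the negative modality of a directed cycle of odd prime length. The list is irredundant. It makes collapse decidable, and it shows that adding the De Morgan laws never causes a collapse.

\para{Paraconsistency}
Da Costa's demand has very different outcomes for the two negative modalities. For logics with the basic laws of unnecessity, we list all those that are maximal among the congruential paraconsistent logics, and each is given by a finite algebra (Theorem~\ref{thm:diamond}). With the basic laws of impossibility there are continuum many, and no algorithm recognizes the finite sets of laws that preserve paraconsistency (Theorem~\ref{thm:box}).

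\para{The road ahead}
Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:diamond} prove the two classifications, and Section~\ref{sec:decide} turns them into algorithms. Section~\ref{sec:box} contains the negative results. Section~\ref{sec:frames} applies all this to the eight logics of~\cite{lmz}.

\section{On contrapositive negations}
\label{sec:setting}

\subsection{Logics and their algebras}

Formulas are built from a denumerable set of variables using $\land,\lor,\top,\bot$ and a unary~$\neg$. A \textsl{sequent} has the form $\Gamma\Ra\Delta$, for finite sets $\Gamma,\Delta$ of formulas. The \textsl{depth} of a formula or sequent is the maximal nesting of~$\neg$ in it. A \textsl{congruential logic} is a set of sequents that contains $p\Ra p$ and is closed under substitution, weakening, cut, the classical sequent rules for $\land,\lor,\top,\bot$, and the first rule below. It is \textsl{contrapositive} if it is also closed under the second.
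\[
[\mathrm{Rep}]\quad\frac{\varphi\Ra\psi\qquad\psi\Ra\varphi}{\neg\psi\Ra\neg\varphi}
\qquad\qquad
[\mathrm{Ctp}]\quad\frac{\varphi\Ra\psi}{\neg\psi\Ra\neg\varphi}
\]
A congruential logic is contrapositive iff it contains $\neg(p\lor q)\Ra\neg p$. So every congruential extension of a contrapositive logic is contrapositive. We write $L+\Sigma$ for the least congruential logic including $L\cup\Sigma$. Six laws will be used throughout:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\Exp & p,\neg p\Ra & \Imp & \Ra p,\neg p\\[1mm]
\nt & \neg\top\Ra & \nb & \Ra\neg\bot\\[1mm]
\nand & \neg(p\land q)\Ra\neg p,\neg q & \nor & \neg p,\neg q\Ra\neg(p\lor q)
\end{array}
\]
A logic is \textsl{paraconsistent} if it lacks explosion, $\Exp$, and \textsl{paracomplete} if it lacks implosion, $\Imp$. It \textsl{collapses} if it contains both. A contrapositive logic is \textsl{diamond-minus} if it contains $\nt$ and $\nand$, and \textsl{box-minus} if it contains $\nb$ and $\nor$. These are the `full type' conditions of~\cite{lmz}. A \textsl{maximal paraconsistent} logic is a paraconsistent congruential logic with no proper paraconsistent congruential extension.

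An \textsl{algebra} is a bounded distributive lattice with a unary operation~$\neg$. It is \textsl{antitone} if $\neg$ reverses the order. The sequent $\Gamma\Ra\Delta$ is \textsl{valid} in~$A$ if $v(\bigwedge\Gamma)\leq v(\bigvee\Delta)$ for every valuation~$v$ in~$A$. The valid sequents form a congruential logic $\Log(A)$, which is contrapositive iff $A$ is antitone. We call~$A$ an \textsl{$L$-algebra} if $L\subseteq\Log(A)$. The $L$-algebras are closed under subalgebras, homomorphic images and products. By the usual Lindenbaum--Tarski construction, every congruential logic is $\Log(A)$ for some~$A$. In particular, the only logics that collapse are classical logic, $\CL$, and the set of all sequents.

A frame $\langle W,R\rangle$ gives two antitone algebras on the powerset of~$W$, in which $\neg$ is one of
\[
\ineg X=\{w: wRv\text{ for some }v\notin X\},\qquad
\uneg X=\{w: wRv\text{ for no }v\in X\}.
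\]
The logic of the first is diamond-minus and that of the second is box-minus.

\subsection{Some small negations, and some circular ones}

Table~\ref{tab:small} defines six antitone algebras on the chains $0<1$ and $0<\half<1$. The algebras $\aG$, $\aD$ and $\aK$ carry the G\"odel, dual G\"odel and Kleene negations. Since validity is defined through the order, $\Log(\aK)$ is not the non-congruential logic obtained by designating~$1$ alone.

\begin{table}[hbt]
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|cccccc}
 & $\aV$ & $\aF$ & $\aG$ & $\aD$ & $\aK$ & $\aN$\\\hline
$\neg0$ & $1$ & $0$ & $1$ & $1$ & $1$ & $\half$\\
$\neg\half$ & & & $0$ & $1$ & $\half$ & $\half$\\
$\neg1$ & $1$ & $0$ & $0$ & $0$ & $0$ & $0$
\end{tabular}
\medskip
\caption{Small negations}
\label{tab:small}
\end{table}

For $d\geq1$, the \textsl{cycle} $\aC_d$ is the powerset of $\ZZ_d$ with
\[
\neg X=\{i: i+1\notin X\}.
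\]
This is both $\ineg$ and $\uneg$ on the frame in which each~$i$ accesses just $i+1$. We have $\Log(\aC_1)=\CL$, and $\{\varnothing,\{0\},\ZZ_2\}$ is a copy of $\aK$ in $\aC_2$. If $e$ divides~$d$, taking preimages along $\ZZ_d\to\ZZ_e$ embeds $\aC_e$ in $\aC_d$. For odd~$d$ there is a converse:

\begin{lemma}\label{lem:sub}
If $d$ is odd, then $\neg^d$ is complementation in $\aC_d$, and every subalgebra of $\aC_d$ is isomorphic to $\aC_e$ for some divisor~$e$ of~$d$.
\end{lemma}
\begin{proof}
For odd~$m$ we have $\neg^mX=\{i:i+m\notin X\}$. Hence a subalgebra is closed under complements, and so also under translations. Its atoms form a translation-invariant partition of~$\ZZ_d$, which must consist of the cosets of a subgroup.
\end{proof}

Let $\mathcal S=\{\aV,\aF,\aG,\aD,\aK\}$ and $\mathcal M=\mathcal S\cup\{\aC_r: r\text{ an odd prime}\}$.

\begin{table}[hbt]
\renewcommand{\arraystretch}{1.15}
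\begin{tabular}{c|l@{\qquad}l}
Algebra & \multicolumn{2}{c}{Laws}\\\hline
$\aV$ & $\Imp$ & $p,\neg p\Ra\neg\top$\\
$\aF$ & $\Exp$ & $\neg\bot\Ra p,\neg p$\\
$\aG$ & $\Exp$ & $\nb$\\
$\aD$ & $\Imp$ & $\nt$\\
$\aK$ & $p\Ra\neg\neg p$ & $\neg\neg p\Ra p$\\
$\aC_r$ & $p,\neg^rp\Ra$ & $\Ra p,\neg^rp$
\end{tabular}
\medskip
\caption{Classical laws that separate the members of $\mathcal M$}
\label{tab:separate}
\end{table}

\begin{lemma}\label{lem:antichain}
No member of $\mathcal M$ has a logic that collapses. Each row of Table~\ref{tab:separate} is valid in the algebra named, and in no other member of~$\mathcal M$.
\end{lemma}
\begin{proof}
Within $\mathcal M$, the law $\Exp$ holds exactly in $\aF$ and $\aG$, and $\Imp$ holds exactly in $\aV$ and~$\aD$. In each of the first four rows the second law chooses between the two candidates. The fifth row says that $\neg\neg$ is the identity, which holds only in~$\aK$. The last says that $\neg^r$ is complementation. This fails throughout~$\mathcal S$, and holds in $\aC_s$ iff $s$ divides~$r$.
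\end{proof}

\section{The odd ones out}
\label{sec:main}

Four of the members of $\mathcal S$ are easy to detect. Call an antitone algebra \textsl{strict} if $0\neq1$ and, for all~$a$, we have $\neg a=1$ iff $a=0$, and $\neg a=0$ iff $a=1$.

\begin{lemma}\label{lem:strict}
An antitone algebra with $0\neq1$ that is not strict has $\aV$ or $\aF$ as a homomorphic image, or has $\aG$ or $\aD$ as a subalgebra.
\end{lemma}
\begin{proof}
We always have $\neg1\leq\neg a\leq\neg0$. If $\neg1\neq0$, the characteristic function of a prime filter containing $\neg1$ is therefore a homomorphism onto~$\aV$. If $\neg0\neq1$, a prime filter omitting $\neg0$ gives a homomorphism onto~$\aF$. In the remaining case some~$a$ with $0<a<1$ has $\neg a\in\{0,1\}$, and $\{0,a,1\}$ is a copy of $\aG$ or~$\aD$.
\end{proof}

The real task is to understand strict algebras. An operation that is merely antitone need not come from an accessibility relation on prime filters. We shall build a sequence of prime filters along which negation is only half determined, and then show that any law failing in $\aK$ forces this sequence to close into an odd cycle.

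\subsection*{Step 1. Walking along prime filters}

Fix a strict algebra~$A$. Call a subset of~$A$ \textsl{high} if it is a maximal proper filter, and \textsl{low} if its complement is a maximal proper ideal. By distributivity, high and low sets are prime filters. Every prime filter includes a low one, since its complement extends to a maximal proper ideal.

A \textsl{walk} is a sequence $x_0,x_1,x_2,\dots$ in which $x_k$ is low for even~$k$ and high for odd~$k$, and such that for every $a\in A$:
\smallskip

\begin{tabular}{ll}
{[W0]} & if $k$ is even and $a\notin x_k$, then $\neg a\in x_{k+1}$;\\
{[W1]} & if $k$ is odd and $a\in x_k$, then $\neg a\notin x_{k+1}$.
\end{tabular}

\begin{lemma}\label{lem:walk}
Every low filter is the first term of a walk.
\end{lemma}
\begin{proof}
Let $k$ be even and $x_k$ low. The set $\{\neg a:a\notin x_k\}$ is nonempty. It is downward directed, because $A\setminus x_k$ is an ideal and $\neg(a\lor b)\leq\neg a\land\neg b$. It omits~$0$, because $A$ is strict and $1\in x_k$. So it generates a proper filter, and we take for $x_{k+1}$ a maximal proper filter including it. Dually, if $k$ is odd and $x_k$ is high, the set $\{\neg a:a\in x_k\}$ is nonempty, upward directed and omits~$1$. We take for $x_{k+1}$ the complement of a maximal proper ideal including it.
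\end{proof}

If a walk visits the same filter at an even and at an odd time, the two half conditions combine, and the coincidence propagates backwards.

\begin{lemma}\label{lem:echo}
Suppose that $x_k=x_l$ in a walk, where $k,l\geq1$ have opposite parities. Then $x_{k-1}=x_{l-1}$, and for every~$a$ we have $\neg a\in x_k$ iff $a\notin x_{k-1}$.
\end{lemma}
\begin{proof}
We may assume that $k$ is even and $l$ is odd. By [W1] at $k-1$ and [W0] at $l-1$,
\[
a\in x_{k-1}\ \Longrightarrow\ \neg a\notin x_k=x_l\ \Longrightarrow\ a\in x_{l-1}.
\]
Thus the high filter $x_{k-1}$ is included in the proper filter $x_{l-1}$. The two are therefore equal, and both implications are equivalences.
\end{proof}

\subsection*{Step 2. Forcing the walk to close}

\begin{lemma}\label{lem:meet}
Suppose that some sequent of depth at most~$n$ is valid in~$A$ but not in~$\aK$. Then, for every walk and every~$m$, there are indices $k,l\in[m,m+n+1]$ of opposite parities with $x_k=x_l$.
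\end{lemma}
\begin{proof}
Suppose not. For each odd~$i$ and even~$j$ in the interval, $x_i$ is high and differs from~$x_j$, so we can pick $a_{ij}\in x_i\setminus x_j$. Set $a=\bigvee_i\bigwedge_j a_{ij}$. As all these filters are prime, for $k$ in the interval we have $a\in x_k$ iff $k$ is odd.

Let $v$ be a valuation in $\aK$ that refutes the given sequent $\Gamma\Ra\Delta$. Define a valuation $v'$ in~$A$ by sending a variable to $0$, $a$ or $1$ according as $v$ sends it to $0$, $\half$ or~$1$. We claim that for every $e\leq n$ and every formula $\varphi$ of depth at most~$e$:
\begin{itemize}
\item[(i)] if $v(\varphi)$ is $0$ or $1$, then $v'(\varphi)$ is $0$ or $1$, respectively;
\item[(ii)] if $v(\varphi)=\half$ and $m+e\leq k\leq m+n+1$, then $v'(\varphi)\in x_k$ iff $k$ is odd.
\end{itemize}
We use induction on~$\varphi$. Variables and constants are immediate.

\noindent\textbf{[Cases of $\land$ and $\lor$]}
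If $v(\psi\land\chi)=0$, one conjunct has value~$0$, and if $v(\psi\land\chi)=1$, both have value~$1$. This gives~(i). If $v(\psi\land\chi)=\half$, one conjunct has value~$\half$ and the other has value $\half$ or~$1$. This gives~(ii). Disjunction is dual, using primeness.

\noindent\textbf{[Case of $\neg$]}
If $v(\neg\psi)\in\{0,1\}$ then $v(\psi)\in\{0,1\}$, and (i) follows from $\neg0=1$ and $\neg1=0$. If $v(\neg\psi)=\half$ then $v(\psi)=\half$, and the induction hypothesis applies to~$\psi$ with $e-1$ and $k-1$. For odd~$k$ it gives $v'(\psi)\notin x_{k-1}$, so $v'(\neg\psi)\in x_k$ by [W0]. For even~$k$ it gives $v'(\psi)\in x_{k-1}$, so $v'(\neg\psi)\notin x_k$ by [W1].

Now put $\gamma=\bigwedge\Gamma$ and $\delta=\bigvee\Delta$, so that $v(\gamma)>v(\delta)$. If $v(\gamma)=1$, let $k$ be the even one of $m+n$ and $m+n+1$. Otherwise $v(\gamma)=\half$ and $v(\delta)=0$, and we let $k$ be the odd one. In both cases $v'(\gamma)\in x_k$ and $v'(\delta)\notin x_k$. So the sequent is not valid in~$A$, a contradiction.
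\end{proof}

\begin{proposition}\label{prop:key}
Let $A$ be strict, and let some sequent of depth at most~$n$ be valid in~$A$ but not in~$\aK$. Then $\Log(A)=\bigcap_{e\in E}\Log(\aC_e)$ for some set~$E$ of odd numbers not exceeding $n+1$.
\end{proposition}
\begin{proof}
Let $x$ be low, and take a walk with $x_0=x$. Lemma~\ref{lem:meet}, with $m=n+1$, gives an index $l\geq n+1$ and an odd $d\leq n+1$ such that $x_l=x_{l+d}$. Apply Lemma~\ref{lem:echo} to the pairs $j,j+d$, for $j=l,l-1,\dots,1$ in turn. As $d\leq l$, we obtain $x_0=x_d$ and
\begin{equation}\label{eq:cycle}
\neg a\in x_j\quad\text{iff}\quad a\notin x_{j-1}\qquad(1\leq j\leq d,\ a\in A).
\end{equation}
Define $h_x:A\to\aC_d$ by $h_x(a)=\{-j\bmod d: 0\leq j<d,\ a\in x_j\}$. This preserves the bounded lattice operations because the $x_j$ are prime filters. It preserves~$\neg$ by~\eqref{eq:cycle} and $x_0=x_d$. Moreover, $0\in h_x(a)$ iff $a\in x$.

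Since $d$ is odd, $x=x_d$ is also high. Thus every low filter is high. As each prime filter includes a low one, every prime filter is low. Prime filters separate the elements of~$A$, so the homomorphisms $h_x$ do too. It follows that $\Log(A)=\bigcap_x\Log(h_x[A])$, and Lemma~\ref{lem:sub} finishes the proof.
\end{proof}

\subsection*{Step 3. The classification}

\begin{theorem}\label{thm:main}
Let $L$ be a contrapositive logic.
\begin{enumerate}
\item If no member of $\mathcal S$ is an $L$-algebra, then $L=\bigcap_{e\in E}\Log(\aC_e)$ for a finite set~$E$ of odd numbers. (For $E=\varnothing$ this is the set of all sequents.)
\item $L$ does not collapse iff it is included in the logic of one of
\[
\aV,\quad\aF,\quad\aG,\quad\aD,\quad\aK,\quad\aC_r\ \ (r\text{ an odd prime}).
\]
\end{enumerate}
The logics in \textup{(2)} are pairwise incomparable, and they are exactly the maximal contrapositive logics that do not collapse.
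\end{theorem}
\begin{proof}
(1) Write $L=\Log(A)$. If $A$ has one element, take $E=\varnothing$. Otherwise $A$ is strict by Lemma~\ref{lem:strict}, and some sequent of~$L$ fails in~$\aK$. Apply Proposition~\ref{prop:key}.

(2) Suppose that $L$ does not collapse and that no member of $\mathcal S$ is an $L$-algebra. The set~$E$ from~(1) then contains some $e>1$. If $r$ is a prime divisor of~$e$, then $\aC_r$ embeds in $\aC_e$ and so is an $L$-algebra. The converse, and incomparability, follow from Lemma~\ref{lem:antichain}.

Finally, a non-collapsing extension of a listed logic is included in a listed logic, by~(2). By incomparability the three logics coincide.
\end{proof}

The laws in Table~\ref{tab:separate} are classically valid, so the intersections of the listed logics with $\CL$ are still pairwise incomparable. Also, $\aC_1$ is a subalgebra of each member of~$\mathcal M$ other than $\aV$ and~$\aF$. Hence:

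\begin{corollary}
The maximal contrapositive logics properly included in $\CL$ are $\CL\cap\Log(\aV)$, $\CL\cap\Log(\aF)$, and the logics of $\aG$, $\aD$, $\aK$ and $\aC_r$ for odd primes~$r$. Every contrapositive logic properly included in $\CL$ is included in one of them.
\end{corollary}

Cycles validate $\nand$ and $\nor$, and so does every antitone operation on a chain. Although these laws were not assumed, they can therefore always be added:

\begin{corollary}
If a contrapositive logic~$L$ does not collapse, then neither does $L+\{\nand,\nor\}$.
\end{corollary}

Classical negation is \textsl{definable} in~$L$ if $L$ contains $p,\varphi\Ra$ and $\Ra p,\varphi$ for some formula~$\varphi(p)$. This is impossible in the members of~$\mathcal S$: a three-element chain is not complemented, and all term functions of $\aV$ and $\aF$ are monotone. Taking for~$m$ the product of the numbers in~$E$, Theorem~\ref{thm:main}(1) gives:

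\begin{corollary}\label{cor:def}
Classical negation is definable in a contrapositive logic~$L$ iff no member of $\mathcal S$ is an $L$-algebra. In that case $\neg^m$ defines it, for some odd~$m$.
\end{corollary}

\section{(Not) necessarily explosive}
\label{sec:diamond}

Theorem~\ref{thm:main} does not settle da Costa's question, because it may place a paraconsistent logic only inside $\Log(\aG)$ or $\Log(\aF)$, which are explosive. For unnecessity this can be repaired by passing to a quotient that keeps a contradiction alive.

\begin{theorem}\label{thm:diamond}
A diamond-minus logic is paraconsistent iff it is included in the logic of one of
\[
\aN,\quad\aD,\quad\aK,\quad\aC_r\ \ (r\text{ an odd prime}).
\]
The logics of these algebras are exactly the maximal paraconsistent diamond-minus logics.
\end{theorem}
\begin{proof}
All the listed algebras validate $\nt$ and $\nand$ and refute $\Exp$. Conversely, let $L=\Log(A)$ be diamond-minus and paraconsistent, and suppose that none of $\aN,\aD,\aK$ is an $L$-algebra. Fix $a\in A$ with $c=a\land\neg a\neq0$.

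We use the following observation twice. If $\neg b=0$ in an $L$-algebra, then $\neg(x\land b)=\neg x\lor\neg b=\neg x$ for all~$x$. Therefore $\rho_b(x)=x\land b$ is a homomorphism onto the interval $[0,b]$, equipped with the negation $x\mapsto\neg x\land b$.

Put $t=\neg0$, so that $\neg x\leq t$ for all~$x$. Suppose that $\neg t\neq0$. Then $t\neq1$, as $\neg1=0$, and thus $0<\neg t\leq t<1$. The interval $[\neg t,t]$ is a sublattice closed under~$\neg$. So $\{0,1\}\cup[\neg t,t]$ is a subalgebra, and sending the interval to~$\half$ maps it homomorphically onto~$\aN$. This was excluded, so $\neg t=0$. Since $c\leq\neg a\leq t$, we have $\rho_t(c)=c\neq0$. Replacing $A$ by $\rho_t[A]$, we obtain an $L$-algebra in which $\neg0=1$ and still $c\neq0$.

By Zorn's lemma, choose a congruence of this algebra that is maximal among those not identifying~$c$ with~$0$. Let $B$ be the quotient, and write~$c$ also for the image of~$c$. We show that $B$ is strict. It satisfies $0\neq1$, $\neg0=1$ and $\neg1=0$. If $\neg b=1$ then $b=0$, since otherwise $\{0,b,1\}$ would be a copy of~$\aD$. Next let $\neg b=0$. Then $\neg(c\land b)=\neg c\neq1$, so $\rho_b(c)\neq0$. By maximality $\rho_b$ is injective, and as $\rho_b(b)=\rho_b(1)$ we get $b=1$.

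Some sequent of~$L$ fails in~$\aK$, so Proposition~\ref{prop:key} applies to~$B$. Since $B$ refutes $\Exp$, the resulting set~$E$ contains some $e>1$. For a prime divisor~$r$ of~$e$, the cycle $\aC_r$ is then an $L$-algebra.

Maximality follows as in Theorem~\ref{thm:main} once the listed logics are seen to be incomparable. By Lemma~\ref{lem:antichain} only $\aN$ needs attention. It is the only listed algebra that validates $\neg\bot\Ra\neg\neg\bot$, and the only one that refutes~$\nb$.
\end{proof}

\begin{corollary}
Every paraconsistent diamond-minus logic remains paraconsistent when $\nor$ is added, and has a paraconsistent extension given by a finite algebra.
\end{corollary}

Reversing the order of all algebras gives the dual theorem. The box-minus logics that are maximal among the paracomplete congruential logics are those of $\aG$, of $\aK$, of the order dual of~$\aN$, and of $\aC_r$ for odd primes~$r$.

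\section{A finite test}
\label{sec:decide}

Our lists are infinite, but a law of small depth cannot tell a long odd cycle from an even one.

\begin{lemma}\label{lem:depth}
If a sequent of depth at most~$n$ is valid in $\aC_r$ for some $r>n$, then it is valid in~$\aK$.
\end{lemma}
\begin{proof}
If the sequent fails in~$\aK$, then it fails in $\aC_2$ under some valuation~$v$, and by symmetry we may assume that it fails at the world~$0$. The worlds $0,\dots,n$ of $\ZZ_r$ are distinct. Choose $v'$ in $\aC_r$ so that $j\in v'(p)$ iff $(j\bmod2)\in v(p)$, for $0\leq j\leq n$ and each variable~$p$. By induction, the same equivalence holds at~$j$ for all formulas of depth at most $n-j$. So $v'$ refutes the sequent at~$0$.
\end{proof}

Let $L_0$ be the least contrapositive logic and $L_{\ineg}$ the least diamond-minus logic.

\begin{theorem}\label{thm:decide}
Let $\Sigma$ be a finite set of sequents of depth at most~$n$.
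\begin{enumerate}
\item $L_0+\Sigma$ collapses iff $\Sigma$ is valid in none of $\aV$, $\aF$, $\aG$, $\aD$, $\aK$ and $\aC_r$, for odd primes $r\leq n$. Deciding this is NP-complete.
\item $L_{\ineg}+\Sigma$ is paraconsistent iff $\Sigma$ is valid in one of $\aN$, $\aD$, $\aK$ and $\aC_r$, for odd primes $r\leq n$. Deciding this is coNP-complete.
\end{enumerate}
Both lower bounds hold already for classically valid~$\Sigma$.
\end{theorem}
\begin{proof}
The criteria follow from Theorems~\ref{thm:main} and~\ref{thm:diamond} and Lemma~\ref{lem:depth}. We may take $n$ to be at most the size of~$\Sigma$. To certify that $\Sigma$ fails in all the relevant algebras, give a refuting valuation for each. There are at most $n+5$ of these algebras, and an element of $\aC_r$ takes $r\leq n$ bits, so the certificate can be checked in polynomial time.

For hardness, take a classical formula~$\chi$ in conjunctive normal form over $p_1,\dots,p_k$. Obtain $\chi^+$ by replacing each negated~$p_i$ by a fresh variable~$p_i'$, and let $\psi=\bigvee_i(p_i\land p'_i)$. Then $\chi^+\Ra\psi$ is classically invalid iff $\chi$ is satisfiable. For a fresh~$q$, let $\Sigma$ consist of the classically valid sequents
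\[
\chi^+,q,\neg q\Ra\psi\qquad\text{and}\qquad\chi^+\Ra\psi,q,\neg q.
\]
If $\chi$ is unsatisfiable, then $\chi^+\Ra\psi$ holds in all distributive lattices, so $\Sigma$ adds nothing to $L_0$ or~$L_{\ineg}$. If $\chi$ is satisfiable, a substitution of $\top$ and $\bot$ makes $\chi^+$ equivalent to~$\top$ and $\psi$ equivalent to~$\bot$. Then $\Sigma$ yields $\Exp$ and $\Imp$.
\end{proof}

To see the primes at work, take an even $m\geq2$ and the classical laws
\[
p\Ra\neg^mp,\qquad\neg^mp\Ra p,\qquad\Ra p,\neg p,\dots,\neg^{m-1}p.
\]
Within $\mathcal M$, the first two hold together exactly in $\aK$ and in those $\aC_r$ for which $r$ divides~$m$. The third fails in $\aK$ and holds in those cycles. So over $L_0$ these laws axiomatize classical logic iff $m$ is a power of two.

\section{Asking for the impossible}
\label{sec:box}

We now show that no list like that of Theorem~\ref{thm:diamond} exists for paraconsistent box-minus logics. The plan is to let an arbitrary finitely generated group act on the contradictions of an algebra.

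\subsection{Groups acting on contradictions}

A \textsl{$k$-marked group} is a group~$H$ with elements $g_1,\dots,g_k$ that generate it as a monoid. For a word~$u$ over $\{1,\dots,k\}$, let $u^H$ be the corresponding product. Put $Z=H\times\ZZ$. For $z=\langle h,n\rangle\in Z$ we call $n$ the \textsl{level} of~$z$, and we write $z+d=\langle h,n+d\rangle$ and $gz=\langle gh,n\rangle$.

Let $\iota(p)=p\land\neg p$, and let $\tau_1(p),\dots,\tau_k(p)$ be one-variable formulas, each of the form $\iota(\psi)$. An algebra \textsl{realizes~$H$} through these formulas if its lattice is the powerset of a set including~$Z$, and:
\smallskip

\begin{tabular}{ll}
{[R1]} & the values of $\iota$ are exactly $\varnothing$ and the singletons $\{z\}$ with $z\in Z$;\\
{[R2]} & $\tau_j(\varnothing)=\varnothing$ and $\tau_j(\{z\})=\{g_jz\}$, for all $j$ and all $z\in Z$.
\end{tabular}
\smallskip

\noindent
We call a congruential logic~$L$ \textsl{wild} if for every~$k$ there are such formulas through which each $k$-marked group is realized by some $L$-algebra.

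We need three facts from group theory. There is a finitely presented group to whose word problem the halting problem is many-one reducible (Novikov and Boone, see~\cite[Ch.~12]{rotman}). There are $2^{\aleph_0}$ non-isomorphic two-generator groups~\cite{neumann}. There is a nontrivial finitely presented group with no nontrivial finite quotient~\cite{higman}.

\begin{lemma}\label{lem:wild}
Let $L$ be wild, and let $\Sigma$ range over finite sets of classically valid one-variable sequents.
\begin{enumerate}
\item Deciding whether $L+\Sigma$ is paraconsistent is $\Pi^0_1$-hard.
\item $L$ has $2^{\aleph_0}$ maximal paraconsistent extensions.
\item For some $\Sigma$, the logic $L+\Sigma$ is paraconsistent, but all its finite algebras validate $\Exp$.
\end{enumerate}
\end{lemma}
\begin{proof}
For words, define $\theta_\varepsilon(p)=\iota(p)$ and $\theta_{ju}(p)=\tau_j(\theta_u(p))$, where $\varepsilon$ is the empty word. Consider the laws
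\[
[u=v]\quad\theta_u\Ra\theta_v\ \text{ and }\ \theta_v\Ra\theta_u,
\qquad\qquad
[u\neq\varepsilon]\quad\theta_\varepsilon,\theta_u\Ra{}.
\]
They are classically valid, since each $\theta_u$ is a contradiction. By [R1] and [R2], an algebra realizing~$H$ refutes $\Exp$, validates $[u=v]$ when $u^H=v^H$, and validates $[u\neq\varepsilon]$ when $u^H\neq1$.

(1) A finitely presented group~$H$ has a finite presentation as a monoid, say with generators $g_1,\dots,g_k$ and relations $u_i=v_i$. For a word~$u$, let $\Sigma_u$ consist of all the $[u_i=v_i]$ together with $[u\neq\varepsilon]$. If $u^H\neq1$, an $L$-algebra realizing~$H$ shows that $L+\Sigma_u$ is paraconsistent.

On the other hand, let $A$ be any algebra validating~$\Sigma_u$, and let $I$ be the set of values of~$\iota$ in~$A$. Each $\tau_j$ maps~$I$ into~$I$, and the laws $[u_i=v_i]$ say that these maps satisfy the relations of~$H$. So $H$ acts on~$I$, with $g_j$ acting as~$\tau_j$. If $u^H$ acts trivially, then $[u\neq\varepsilon]$ gives $c\land c=0$ for all $c\in I$, which means that $A$ validates $\Exp$. This applies in particular when $u^H=1$. Thus $L+\Sigma_u$ is paraconsistent iff $u^H\neq1$. Now choose $H$ as in the first fact.

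(2) Mark each two-generator group~$H$ by two generators followed by their inverses, and let $A_H$ be an $L$-algebra realizing it. By Zorn's lemma, $\Log(A_H)$ has a maximal paraconsistent extension. If $H$ and $H'$ are not isomorphic, some word~$u$ denotes the identity in exactly one of them. A common extension of $\Log(A_H)$ and $\Log(A_{H'})$ then contains both $[u=\varepsilon]$ and $[u\neq\varepsilon]$, and hence $\Exp$. The second fact now gives $2^{\aleph_0}$ distinct maximal extensions. There cannot be more, as the language is countable.

(3) Take $H$ as in the third fact, and take $\Sigma_u$ for a word with $u^H\neq1$. Every action of~$H$ on a finite set is trivial, so the argument for~(1) gives the claim.
\end{proof}

\subsection{A frame for every group}

\begin{theorem}\label{thm:box}
Let $L$ be a contrapositive logic that is sound for $\uneg$ on all serial frames; for instance, let $L$ be $L_0$ or the least box-minus logic. Then $L$ is wild. Consequently, paraconsistency of its extensions by finitely many sequents is undecidable, it has $2^{\aleph_0}$ maximal paraconsistent extensions, and one of its paraconsistent extensions by finitely many sequents has no finite algebra refuting $\Exp$.
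\end{theorem}
\begin{proof}
For $1\leq j\leq k$ put $d_j=j+2$ and
\[
\omega_j(p)=\neg p\land\neg^{2d_j+1}p,\qquad
\tau_j(p)=\iota\bigl(\neg\omega_j(p)\land\neg\omega_j(\neg\neg p)\bigr).
\]
Given a $k$-marked group~$H$, let $W$ consist of~$Z$ together with new, pairwise distinct worlds $w^j_z$, for $z\in Z$ and $1\leq j\leq k$. We specify, for each world~$y$, the finite set $M(y)$ of worlds that do \emph{not} access~$y$:
\begin{align*}
M(z)&=\{z,\ z+1\}\cup\{w^j_z,\ w^j_{z-d_j}:1\leq j\leq k\},\\
M(w^j_z)&=\{z+1,\ z+d_j+1,\ g_jz,\ g_jz-2\}.
\end{align*}
So $xRy$ iff $x\notin M(y)$. Reading $\neg$ as~$\uneg$, we have $\neg X=\bigcap_{y\in X}M(y)$, with $\neg\varnothing=W$. The sets $M(z)$ and $M(z')$ are disjoint when the levels of $z$ and $z'$ are far apart. Hence $\neg W=\varnothing$, that is, the frame is serial, and we have an $L$-algebra.

\smallskip\noindent\textbf{[R1]}
Let $Y=\iota(X)$. Since $Y\subseteq X$, we have $Y\subseteq\neg X\subseteq\neg Y$. So $y\in M(y')$ for all $y,y'\in Y$. Taking $y=y'$ shows that $Y\subseteq Z$. Two distinct members $z,z'$ of~$Y$ would satisfy both $z=z'+1$ and $z'=z+1$. Thus $Y$ has at most one element. Conversely, $\iota(\varnothing)=\varnothing$ and $\iota(\{z\})=\{z\}$.

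\smallskip\noindent\textbf{[R2]}
As every $d_j$ is at least~$3$, we have $M(z)\cap M(z+1)=\{z+1\}$. The world $z+1$ also belongs to $M(w^j_z)$ and to $M(w^j_{z-d_j})$, for every~$j$. Therefore
\[
\neg\neg\{z\}=\bigcap_{y\in M(z)}M(y)=\{z+1\}.
\]
It follows that $\omega_j(\{z\})=M(z)\cap M(z+d_j)$. This set contains no world of~$Z$. It contains $w^i_y$ iff $y\in\{z,z-d_i\}\cap\{z+d_j,z+d_j-d_i\}$, which happens iff $i=j$ and $y=z$. So $\omega_j(\{z\})=\{w^j_z\}$, and
\[
\tau_j(\{z\})=\iota\bigl(M(w^j_z)\cap M(w^j_{z+1})\bigr)
\]
for the formula displayed above. To isolate $g_jz$ we shift by two levels rather than one, and use in place of $\tau_j$ the formula
\[
\tau'_j(p)=\iota\bigl(\neg\omega_j(p)\land\neg\omega_j(\neg^4p)\bigr),
\qquad\text{for which}\qquad
\tau'_j(\{z\})=\iota\bigl(M(w^j_z)\cap M(w^j_{z+2})\bigr).
\]
Relative to the level of~$z$, the members of $M(w^j_z)$ have levels $1$, $d_j+1$, $0$, $-2$, and those of $M(w^j_{z+2})$ have levels $3$, $d_j+3$, $2$, $0$. Since $d_j\geq3$, the only common level is~$0$, where both sets contain~$g_jz$. Hence $\tau'_j(\{z\})=\{g_jz\}$. Finally, $\omega_j(\varnothing)=W$, so $\tau'_j(\varnothing)=\varnothing$.

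Thus the algebra realizes~$H$ through $\tau'_1,\dots,\tau'_k$, which do not depend on~$H$. The consequences are those of Lemma~\ref{lem:wild}.
\end{proof}

For the least box-minus logic, then, it is decidable whether finitely many laws yield $\Imp$ (by the dual of Theorem~\ref{thm:decide}(2)), and whether they yield both $\Imp$ and $\Exp$, but not whether they yield $\Exp$.

\subsection{Doing without contraposition}

The same method shows that contraposition cannot be weakened to replacement in Theorems~\ref{thm:main} and~\ref{thm:decide}(1).

\begin{theorem}\label{thm:rep}
Let $L$ be the least congruential logic containing $\Imp$, $\nt$ and $\nb$. It is undecidable whether $L+\Sigma$ collapses, for finite sets~$\Sigma$ of classically valid sequents. Moreover, $L$ has $2^{\aleph_0}$ maximal non-collapsing congruential extensions.
\end{theorem}
\begin{proof}
An extension of~$L$ collapses iff it is not paraconsistent, so by Lemma~\ref{lem:wild} it suffices to show that $L$ is wild. Given a $k$-marked group, let $\neg$ be complementation on the powerset of~$Z$, except that
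\[
\neg(Z\setminus\{z\})=\{z,\ z+1\},\qquad
\neg(Z\setminus\{z,z+j\})=\{z,\ z+j,\ g_jz-1\},
\]
for $z\in Z$ and $1\leq j\leq k$. This is well defined and gives an $L$-algebra. On the exceptional sets $\iota$ takes the values $\{z+1\}$ and $\{g_jz-1\}$, respectively, and elsewhere its value is~$\varnothing$. So [R1] holds.

Put $\sigma(p)=\iota(\neg p)$. No finite set is exceptional, so $\sigma(\varnothing)=\varnothing$, $\sigma(\{z\})=\{z+1\}$ and $\sigma(\{z,z+j\})=\{g_jz-1\}$. Hence the formulas $\sigma(\sigma(p\lor\sigma^j(p)))$, for $1\leq j\leq k$, have the required form and satisfy [R2].
\end{proof}

\section{Back to some familiar frames}
\label{sec:frames}

The logics $PK$, $PKD$, $PKT$, $PKF$, $PKB$ and $PK4$ of~\cite{lmz} are determined by the arbitrary, serial, reflexive, totally functional, symmetric and transitive frames, respectively. The logics $PKDB$ and $PKD4$ add seriality to the last two conditions. By the \textsl{$\ineg$-fragment} of such a logic we mean its restriction to $\land,\lor,\top,\bot,\ineg$, and similarly for~$\uneg$.

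\begin{table}[hbt]
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
Logic & $\ineg$-fragment & $\uneg$-fragment\\\hline\hline
$PK$ & $\aN,\ \aD,\ \aK,\ \aC_r$ & $2^{\aleph_0}$ logics\\
$PKD$ & $\aD,\ \aK,\ \aC_r$ & $2^{\aleph_0}$ logics\\
$PKT$ & $\aD$ & none\\
$PKF$ & $\aD,\ \aK,\ \aC_r$ & $\aD,\ \aK,\ \aC_r$\\
$PKB$ & $\aD,\ \aK$ & $\aV,\ \aK$\\
$PKDB$ & $\aD,\ \aK$ & $\aK$\\
$PK4$ & $\aN,\ \aD$ & $\aV,\ \aD$\\
$PKD4$ & $\aD$ & $\aD$\\\hline
\end{tabular}
\medskip
\caption{Maximal paraconsistent extensions ($r$ ranges over the odd primes)}
\label{tab:frames}
\end{table}

\begin{corollary}
The maximal paraconsistent extensions of these sixteen fragments are as given in Table~\ref{tab:frames}.
\end{corollary}
\begin{proof}
Each algebra in the table is a subalgebra of the algebra of a frame of the appropriate kind. The cycles are functional, and $\aK$ embeds in~$\aC_2$, which is also symmetric. A single world with the empty relation gives $\aV$ for~$\uneg$. On two worlds $w,v$, with $\{w\}$ in the role of~$\half$, the universal relation gives $\aD$ for~$\ineg$; the functional and transitive relation $\{\langle w,v\rangle,\langle v,v\rangle\}$ gives $\aD$ for both negations; and the transitive relation $\{\langle w,v\rangle\}$ gives $\aN$ for~$\ineg$.

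\smallskip\noindent\textbf{[Case of $\ineg$]}
By Theorem~\ref{thm:diamond} it remains to exclude the algebras that are not displayed. Serial frames validate $\nb$, which excludes~$\aN$. Reflexive frames validate $\Imp$, which leaves only~$\aD$. Symmetric frames validate $\neg\neg p\Ra p$, which excludes $\aN$ and the~$\aC_r$. Transitive frames validate $\neg\bot\Ra\neg p,\neg\neg p$, which excludes $\aK$ and the~$\aC_r$.

\smallskip\noindent\textbf{[Case of $\uneg$]}
Theorem~\ref{thm:box} covers $PK$ and $PKD$. Reflexive frames validate $\Exp$, and on functional frames the two negations agree. For the last four rows it suffices, by Lemma~\ref{lem:antichain}, to find a displayed algebra as an image of a subalgebra of any algebra~$A$ for the fragment that refutes $\Exp$. Take $c=a\land\neg a\neq0$ in~$A$, so that $c\leq\neg c$. If $\neg1\neq0$, which is impossible in the serial cases, then $A$ maps onto~$\aV$. So assume $\neg1=0$.

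Symmetric frames validate $p\Ra\neg\neg p$. In this case $c\leq\neg\neg c$, so $\neg c\neq1$ and the interval $[c,\neg c]$ is closed under~$\neg$. Sending it to~$\half$ maps the subalgebra $\{0,1\}\cup[c,\neg c]$ onto~$\aK$.

Transitive frames validate $\neg p,\neg\neg p\Ra\neg\top$. In this case $\neg\neg c\leq\neg c$ gives $\neg\neg c=0$, whence $c<\neg c$. Sending $c$ to~$\half$ and $\neg c$ to~$1$ maps the subalgebra $\{0,c,\neg c,1\}$ onto~$\aD$.
\end{proof}

\section{What remains possible}
\label{sec:coda}

\para{Giving up as little as possible}
For unnecessity, every attempt to keep as many laws as congruential paraconsistency allows ends in one of the logics of Theorem~\ref{thm:diamond}. Apart from the logic of~$\aN$, all of them are sublogics of classical logic, and all extend the $\ineg$-fragment of the functional logic $PKF$. Our maximality is always relative to congruential logics. We make no claim about the stronger notion of~\cite{aaz}, which allows extensions without replacement.

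\para{What was known}
The contrast between odd and even cycles is familiar for Ockham algebras. Davey, Nguyen and Pitkethly~\cite[Section~4]{dnp} show that even cycles yield the three-element Kleene algebra and that the odd cycles give precisely the quasi-primal Ockham algebras. There, negation is represented from the start by a function on prime filters~\cite{urquhart}. The point of Section~\ref{sec:main} is to obtain the cycles when no such function is given. That argument was suggested by the theorem of Baclawski and Bj\"orner~\cite{bb} that every monotone self-map of the proper part of a finite non-complemented lattice has a fixed point, although it does not use that theorem. The treatment of the two constant negations in Lemma~\ref{lem:strict} follows the idea of~\cite{makinson}. The reduction in Lemma~\ref{lem:wild}, where a positive instance of an undecidable problem makes a logic degenerate, follows a pattern well known from Chagrov's work (cf.~\cite[Ch.~17]{cz}).

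\para{Collapse}
Definability of classical negation is studied for particular classes of frames in~\cite{lmz}, and through simulations in~\cite{gms}. A remark after Theorem~6.1 of~\cite{lmz} extends undefinability without adjustment connectives to all the paraconsistent and paracomplete normal modal logics. That remark needs a qualification: on the three-world cycle the negation is both paraconsistent and paracomplete, and yet its third iterate is classical. By Corollary~\ref{cor:def} and Theorem~\ref{thm:main}(1), odd cycles account for all such exceptions when there is a single negation.

Distributivity entered our proof through the primeness of maximal filters and ideals. We do not know whether collapse is decidable for a contrapositive negation over arbitrary bounded lattices.

\para{Paraconsistency}
Our classifications do not cover languages with both negative modalities, or with adjustment connectives. Over reflexive frames, $\ineg$ and its consistency connective already define classical negation and hence~$\Box$ (see~\cite{lmz}), so there one faces the lattice of reflexive normal modal logics. Within our language, a natural next question is which conditions on frames tame the paraconsistent extensions of impossibility. Table~\ref{tab:frames} shows that functionality, symmetry and transitivity each do, and that seriality does not.

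\end{document}
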